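# When Min Set inequalities describe the Bin Packing polyhedron, and all facets for set functions with the descent property

Claude

*Autonomous unpublished manuscript*

**Keywords:** Capacitated network design; Set functions; Bin packing; Polyhedra; Complete description

## Abstract

Benhamiche, Mahjoub, Perrot and Uchoa associated a polyhedron $P_f$ with every unitary step monotonically increasing set function $f$, and found facets of it among the so-called Min Set I and Min Set II inequalities. We obtain complete descriptions of $P_f$ in two settings. First, if $f$ has a descent property that can be checked on triples of elements, we characterize all the facets of $P_f$ by conditions that extend those known for Min Set I. Second, if $f$ is an ordered packing function, a class that includes every Bin Packing function, we prove that the trivial and Min Set inequalities describe $P_f$ if and only if the one-bin polytope is described by nonnegativity and rank inequalities. For bin packing with $n$ items, no three of which fit in one bin, we show that at most $n$ nontrivial facets are not of type Min Set I.

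## 1. Introduction

In an optical network, capacity is installed on a link in identical modules, and each commodity must be carried by a single module. The number of modules needed for a set $S$ of commodities is therefore the optimal value $BP(S)$ of a bin packing problem. Cutting plane methods for designing such networks rely on the polyhedron $P_{BP}$, which links the commodities routed on an arc to the number of modules installed on it.

Benhamiche et al. [1] introduced this polyhedron as a special case of the polyhedra $P_f$ of unitary step monotonically increasing functions. Their main polyhedral result characterizes the facets of the form $x(S)\le y+p$, called Min Set I. They also studied the Min Set II inequalities $x(S)\le qy+p$ with $q\ge2$. Min Set inequalities were later used for a multi-layer problem [2]. These results leave open when the two families give all the facets, and what is missing when they do not.

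The arc-set polyhedron with additive capacities has been investigated in [3,4], and an exact separation algorithm for it is given in [5]. For a single bin, complete descriptions by inequalities with 0/1 coefficients are known for matroidal and graphic knapsacks [6], and for knapsacks described by their minimal covers [7,8]; see the survey [9]. For bins holding two items, the closest result is the description of the perfectly matchable subgraph polytope by Balas and Pulleyblank [10]. It is related to delta-matroid polyhedra [11] and has no variable counting the bins.

**Our contribution.** We strengthen the facet results of [1] to complete descriptions, for two classes of functions.

- For functions with the *descent property*, Theorem 1 lists all the facets of $P_f$. The nontrivial ones have the form $x(A)+2x(B)\le 2y+p$. For $A=\emptyset$, our necessary and sufficient conditions are those of [1] for Min Set I. The class includes bin packing with arbitrary conflicts and at most two items per bin.
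- For *ordered packing functions*, Theorem 2 determines exactly when the Min Set inequalities give all the nontrivial facets. If no other inequality is needed for one bin, then none is needed for any number of bins. This criterion applies to every Bin Packing function. In particular, each of the one-bin descriptions just mentioned yields a complete description of $P_{BP}$.

The paper proceeds as follows. Section 2 recalls the set function polyhedra. Sections 3 and 4 prove the two theorems. Section 5 applies them to bin packing, discusses separation, and shows by examples that the hypotheses cannot simply be dropped. Section 6 concludes.

## 2. Set function polyhedra

Let $E=\{1,\dots,n\}$. We write $x^S$ for the incidence vector of $S\subseteq E$, and $x(S)=\sum_{i\in S}x_i$. The sets $S+i$, $S-i$ and $S\triangle i$ are obtained by adding, removing and switching the element $i$.

A function $f:2^E\to\mathbb Z_+$ is *unitary step monotonically increasing* if $f(\emptyset)=0$ and $f(S+i)-f(S)\in\{0,1\}$ for all $S$ and $i$. Every function $f$ below is of this kind. Let
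$$P_f=\operatorname{conv}\{(x^S,y): S\subseteq E,\ y\in\mathbb Z,\ y\ge f(S)\}.$$
The inequalities $0\le x_i\le1$ are called *trivial*. By [1, Theorems 1 and 4], $P_f$ is full dimensional and each nontrivial facet is defined by an inequality
$$\pi x\le y+p,\qquad 0\le\pi_i\le1\ \text{ for all } i\in E. \tag{1}$$
A set $S$ is *tight* if $(x^S,f(S))$ satisfies (1) with equality. The facet is the convex hull of these points. Every equation that holds on it is a multiple of $\pi x=y+p$.

A *Min Set inequality* is a valid inequality $x(S)\le qy+p$ with integers $q\ge1$ and $p\ge0$. It is of type I if $q=1$, and of type II otherwise. By [1, Theorem 5], an inequality of type I defines a facet if and only if $p=|S|-f(S)$, $f(S+s)=f(S)$ for all $s\notin S$, and $f(S-s)=f(S)-1$ for all $s\in S$.

**Remark.** We do not use the sufficient condition for type II in [1, Theorem 6], which needs a further hypothesis. For $n=4$ and $f(S)=\lceil |S|/3\rceil$, the inequality $x(E)\le2y+1$ meets that condition. Yet it is the average of the valid inequalities $x(E)\le3y$ and $x(E)\le y+2$.

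## 3. Functions with the descent property

### 3.1. Basic properties

Let $h(S)=2f(S)-|S|$. Switching one element changes $h$ by $+1$ or $-1$.

**Definition 1.** The function $f$ has the *descent property* if, whenever $h(T)<h(S)$, there is $i\in S\triangle T$ with $h(S\triangle i)<h(S)$.

This property is modelled on the distance to an even delta-matroid [11,12]. No result on delta-matroids will be needed.

**Proposition 1.** *The descent property holds as soon as it holds for all pairs with $|S\triangle T|=3$.*

**Proof.** Take a violating pair with $X=S\triangle T$ as small as possible. Put $g(Y)=h(S\triangle Y)-h(S)$ for $Y\subseteq X$. Then $g=1$ on singletons, and $g\ge0$ on proper subsets of $X$ by minimality. Hence $g(X)=-1$, $|X|\ge3$, and $g(X-l)=0$ for all $l\in X$.

Fix distinct $i,l\in X$. By minimality, descent applies from $\{i\}$ towards $X-l$, and gives $j$ with $g(\{i,j\})=0$. It also applies from $\{i,j\}$ towards $X$, and gives a triple on which $g=-1$. This triple must be $X$. □

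### 3.2. The facets

**Theorem 1.** *Let $f$ have the descent property. The nontrivial facets of $P_f$ are exactly those defined by the inequalities*
$$x(A)+2x(B)\le 2y+p, \tag{2}$$
*where $A$ and $B$ are disjoint and some set $T$ with $B\subseteq T\subseteq A\cup B$ satisfies the following conditions:*

(i) *$p=|T|+|B|-2f(T)$, and $h(T\triangle i)>h(T)$ for all $i\in A$;*

(ii) *$f(T+s)=f(T)$ for all $s\notin A\cup B$;*

(iii) *$f(T-s)=f(T)-1$ for all $s\in B$;*

(iv) *the graph $G_T$ on $A$, whose edges are the pairs $\{i,j\}$ with $h(T\triangle\{i,j\})=h(T)$, has no bipartite component.*

An isolated node counts as a bipartite component.

**Proof.** *Necessity.* Consider a facet (1). Let $B=\{i:\pi_i=1\}$, $N=\{i:\pi_i=0\}$ and $A=E\setminus(B\cup N)$. Put $\sigma_i=2\pi_i-1$. The tight sets are the minimizers of
$$\psi(S)=2f(S)-2\pi(S)=h(S)-\sigma(S).$$
Adding an element of $B$, or removing an element of $N$, never increases $\psi$. So if $S$ is tight, then $\bar S=(S\cup B)\setminus N$ is tight, and so is every set met on the way from $S$ to $\bar S$.

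Let $\mathcal C=\{S:B\subseteq S\subseteq A\cup B\}$, and let $\mathcal M$ be the set of minimizers of $h$ on $\mathcal C$. Let $S$ be tight. Since $|\sigma_i|<1$ on $A$, we have $h(\bar S\triangle i)>h(\bar S)$ for all $i\in A$. By descent, $\bar S\in\mathcal M$. Therefore
$$\sigma(S\cap A)=h(\bar S)-\psi(\bar S)-|B|$$
takes the same value for all tight sets. This is an equation on the facet that does not involve $y$, so $\sigma_i=0$ on $A$. Thus the facet has the form (2).

We now show that *every* $T\in\mathcal M$ satisfies (i)–(iv). Condition (i) holds because $\psi=h-|B|$ on $\mathcal C$.

Conditions (ii) and (iii) together say that $h(T\triangle s)<h(T)$ for all $s\notin A$. Fix such an $s$. As $x_s$ is not constant on the facet, some tight set $S$ differs from $T$ at $s$. Both $\bar S\triangle s$ and $\bar S$ are tight, which gives $h(\bar S\triangle s)=h(T)-1$. Descent from $T$ towards $\bar S\triangle s$ yields $i\in A+s$ with $h(T\triangle i)<h(T)$. By (i), $i=s$.

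For (iv), suppose that $G_T$ has a bipartite component with sides $V_1,V_2$. Let $S\in\mathcal M$, and put $X_l=(S\triangle T)\cap V_l$ for $l=1,2$. Assume that $|X_2|<|X_1|$. We have $h(S\triangle X_2)\le h(T)+|X_2|$. So at most $|X_2|$ descent steps from $S\triangle X_2$ towards $T$ lead to a set $S'\in\mathcal M$. The set $S'\triangle T$ avoids $V_2$ and contains some $i\in X_1$. Descent from $T\triangle i$ towards $S'$ then gives a neighbour of $i$ in $G_T$ outside $V_2$, which is impossible.

By symmetry, $|X_1|=|X_2|$ for all $S\in\mathcal M$. This is a nontrivial linear equation in the variables $x_i$, $i\in A$. It holds for all tight sets, a contradiction.

*Sufficiency.* Define $\psi$ from (2) as above. It attains its minimum on $\mathcal C$. By (i) and descent, $T$ minimizes $h$ on $\mathcal C$. Hence (2) is valid and $T$ is tight. The sets $T\triangle s$ for $s\notin A$, and $T\triangle\{i,j\}$ for the edges of $G_T$, are also tight.

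Subtract $x^T$ from their incidence vectors. Up to changing the signs of some coordinates, we obtain the unit vectors outside $A$ and the incidence vectors of the edges of $G_T$. By (iv), the latter span $\mathbb R^A$. So the face contains $n+1$ affinely independent points. □

For $A=\emptyset$, inequality (2) is twice a Min Set I inequality, and (i)–(iii) are the conditions of [1, Theorem 5]. For $B=\emptyset$, it is a Min Set II inequality with $q=2$.

## 4. Packing functions

Let $\mathcal I$ be a family of subsets of $E$, called *feasible*, that contains all singletons and is closed under taking subsets. Its *packing function* $f$ assigns to $S$ the least number of feasible sets that partition $S$. A *circuit* is a minimal infeasible set. Put
$$r_k(S)=\max\{|T|:T\subseteq S,\ f(T)\le k\},\qquad r=r_1 .$$
The *one-bin polytope* is $\operatorname{conv}\{x^T:T\in\mathcal I\}$. Its *rank inequalities* are $x(F)\le r(F)$, for $F\subseteq E$.

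**Definition 2.** The family $\mathcal I$ and its packing function are *ordered* if a feasible set remains feasible when one of its items is replaced by an item of larger index not in the set.

Such families are also called regular or shifted [13]. The function $BP$ is ordered once the items are sorted by nonincreasing size. It remains ordered if the number of items per bin is limited, or if there are several resources that all sort the items in the same way.

**Theorem 2.** *For an ordered packing function $f$, the following are equivalent.*

(a) *$P_f$ is described by trivial and Min Set inequalities.*

(b) *The one-bin polytope is described by nonnegativity and rank inequalities.*

(c) *$P_f$ is described by the trivial inequalities and*
$$x(S)\le r_k(S)+\big(r_{k+1}(S)-r_k(S)\big)(y-k),\qquad S\subseteq E,\quad 0\le k<f(S). \tag{3}$$

The main work is to show that (b) implies (c). We first reduce this to a comparison of the optimal packings in $k$ and $k+1$ bins. We then collect the structure needed to make that comparison.

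### 4.1. Reduction to two consecutive levels

In this subsection $f$ is any packing function. For real $y\ge0$, let
$$Q_y=\{x\in[0,1]^E: x(F)\le y\,r(F)\text{ for all }F\subseteq E\}.$$
Consider the condition
$$Q_k=\operatorname{conv}\{x^T:f(T)\le k\}\quad\text{for all integers }k\ge1. \tag{4}$$
Under (4), $r_k(S)=\max\{x(S):x\in Q_k\}$ is concave in $k\ge0$. So the inequalities (3) are valid, and they are Min Set inequalities.

A facet (1) has $\pi\neq0$, because $y\ge0$ is tight only at the origin. Projecting out the variables with $\pi_i=0$ maps it to a facet for the restriction of $f$ to the support of $\pi$. Hence, under hypotheses inherited by restrictions, it suffices to treat facets with $\pi>0$. Given such a $\pi$, let $\Phi_k$ be the face of $Q_k$ on which $\pi x$ is maximum.

**Lemma 1.** *Assume (4), and let (1) define a facet with $\pi>0$. Suppose that, for each integer $k\ge1$, there is a nonzero $c\in\{0,\pm1\}^E$ such that $cx$ is constant on $\Phi_k$ and constant on $\Phi_{k+1}$. Then the facet is defined by an inequality (3) with $S=E$.*

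**Proof.** The function $\varphi(y)=\max\{\pi x:x\in Q_y\}-y$ is concave. The integer values of $y$ that occur on the facet are the integer maximizers of $\varphi$, where $\varphi=p$. They are consecutive. There are at least two of them, since $y$ is not constant on the facet.

Suppose that they are exactly $k$ and $k+1$, with $k\ge1$. Then an equation $cx=\alpha+\beta y$ holds on the facet. So $c$ is a multiple of $\pi$, and all the $\pi_i$ are equal.

Otherwise $\varphi=p$ on an interval of positive length. This follows from concavity if there are at least three values. If the values are $0$ and $1$, it follows from $Q_y=yQ_1$ for $0\le y\le1$. Hence $\varphi\le p$ everywhere, and (1) is valid for the polyhedron $\{(x,y):y\ge 0,\ x\in Q_y\}\supseteq P_f$. It then defines a facet of this polyhedron, so it is a multiple of some $x(F)\le r(F)y$. Again all the $\pi_i$ are equal.

In both cases, tightness at two consecutive values of $y$ gives (3). □

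**Corollary 1.** *If $\mathcal I$ is a matroid, ordered or not, then $P_f$ is described by the trivial inequalities and (3).*

**Proof.** By the matroid union theorem, the sets with $f(T)\le k$ form a matroid with rank function $\min_{F\subseteq S}(|S\setminus F|+kr(F))$. A matroid polytope is described by nonnegativity and rank inequalities, so (4) holds; see [14] for both results. For $\pi>0$, the vertices of $\Phi_k$ are bases of this matroid. So Lemma 1 applies with $c=x^E$. □

### 4.2. Strong sets

From now on $\mathcal I$ is ordered. We use interval notation for sets of items, with $[j]=[1,j]$. We write $X_{<j}$ for the set of items of $X$ before $j$, and similarly $X_{\le j}$ and $X_{>j}$. The order has two immediate consequences.

- We have $r(X)\ge t$ if and only if $X$ has at least $t$ items and its last $t$ items form a feasible set.
- An infeasible set is a circuit if and only if removing its last item makes it feasible.

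Let $U=\{j:r([j])>r([j-1])\}$ and $Z=E\setminus U=\{z_1<z_2<\cdots\}$. Put $Z_i=\{z_1,\dots,z_i\}$. Then $r([j])=|U\cap[j]|$. The interval $[s,j]$ is a circuit exactly when $r([j])\le j-s\le r([j-1])$, that is, when $j=z_s$.

Call a set $F$ with $|F|>r(F)$ *strong* if its last $r(F)+1$ items form a circuit $S(F)$, and $r(F+j)>r(F)$ for all $j\notin F$. These sets are the extensions of the strong covers of [6,13,15]. A *gap* of $F$ is an item $j\notin F$ with $j<\max F$.

Write $S=S(F)$ and $s=s(F)=\min S$. Adding an item before $s$ cannot raise the rank of $F$. Hence $F=[s]\cup S$ and $r(F)=|F|-s$. Moreover, $S-s+j$ is feasible for every $j\notin F$. The strong sets without gaps are the sets $[e]$ with $e\in Z$ and $e+1\notin Z$, and for these $e=z_s$.

The next fact is classical.

**Lemma 2.** *A set $T$ is feasible if and only if $|T\cap F|\le r(F)$ for all strong $F$.*

**Proof.** Necessity is clear. If $T$ is infeasible, choose $F$ with $|T\cap F|>r(F)$, first minimizing $r(F)$ and then maximizing $|F|$. Adding any item to $F$ raises its rank. If its last $r(F)+1$ items were not a circuit, then $F-\max F$ would have smaller rank, and $T$ would still violate its rank inequality. So $F$ is strong. □

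**For the rest of Section 4.2 and in Section 4.3, we assume (b).** We use this assumption through the following inequalities, of which the first two are $(1,k)$-configuration inequalities [16]:
$$qx_0+x_1+\dots+x_{q+1}\le q\qquad(q\ge2), \tag{5}$$
$$2x_0+x_1+x_2+x_3\le3, \tag{6}$$
$$(q+1)x_0+qx_1+qx_2+x_3+\dots+x_{q+2}\le2q\qquad(q\ge1). \tag{7}$$
Each defines a facet of the convex hull of its own 0/1 solutions. Indeed, its maximal solutions satisfy it with equality and determine its coefficients. These solutions are as follows.

- For (5): the set $\{0\}$ and the $q$-subsets of $[q+1]$.
- For (6): the pairs $\{0,i\}$ and the set $\{1,2,3\}$.
- For (7), with $J=[3,q+2]$: the sets $\{1,2\}$, $J+1$, $J+2$, and $J-i+0$ for $i\in J$.

Fixing variables at 0 or 1 preserves a description by 0/1 coefficients. So for disjoint $X$ and $Y$, the family $\{T\subseteq Y:X\cup T\in\mathcal I\}$ is never the solution set of (5), (6) or (7). We say that $Y$ cannot *realize* these inequalities *over* $X$.

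**Lemma 3.** *If $j$ is a gap of a strong set $F$, then $S(F)_{<j}+j$ is infeasible.*

**Proof.** Let $S=S(F)$, $s=s(F)$ and $X=S_{<j}$. Note that $s\in X$. Suppose that $X+j$ is feasible. Let $R_0$ be the longest final segment of $S_{>j}$ such that $(X+j)\cup R_0$ is feasible, and let $R_1=S_{>j}\setminus R_0$.

If $|R_1|\le1$, the order makes $S$ feasible, which is false. If $|R_1|\ge3$, then $R_1+j$ realizes (5) over $X\cup R_0$, with $j$ as item 0. If $|R_1|=2$, then $R_1+j+s$ realizes (6) over $(X-s)\cup R_0$, with $s$ as item 0. In this last case we use that $S-s+j$ is feasible. □

If $j$ is the first gap of $F$, Lemma 3 shows that $[s,j]$ is a circuit, so $j=z_s$. Thus a strong set with a gap satisfies
$$F=[z_s-1]\cup R,\qquad \emptyset\ne R\subseteq(z_s,n],\qquad r(F)=r([z_s])+|R|-1. \tag{8}$$
Consequently, $r(F)\ge|F\cap U|-1$ for every strong $F$.

Let $L$ be the set of items of $U$ that are a gap of some strong set, and let $H=U\setminus L$.

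**Lemma 4.** *Let $F$ be strong and $j\in F$.*

(i) *If $j\in Z$, then $[j]\subseteq F$.*

(ii) *If $j\in L$, then $j=\max F$.*

**Proof.** We use induction on $j$, for all strong sets at once. Put $t=|H_{<j}|$. By induction, every strong $F$ with $\max F\ge j$ satisfies
$$F_{<j}=Z_i\cup H_{<j}\quad\text{for some }i. \tag{9}$$
If $F$ also has a gap before $j$, then $i=s(F)-1$, and so $|S(F)_{<j}|=t$.

(i) Suppose that $j\in F\cap Z$ and that $F$ has a gap before $j$. Some strong set without gaps contains $j$. By (9), no item of $L$ precedes $j$, so $t=r([j])$. The set $S(F)_{\le j}$ has $t+1$ items, hence it is infeasible and equals $S(F)$. Then $F$ is a proper subset of $[j]$ with the same rank, contrary to $F$ being strong.

(ii) Suppose that $j\in U$ is a gap of a strong set $F$, and that $j\in F'$ and $j<\max F'$ for another strong set $F'$. Let $S=S(F)$, $s=s(F)$, $X=S_{<j}$ and $Y=X-s$. The first gap $z_s$ of $F$ precedes $j$, so $|X|=t$. Write $F'_{<j}=Z_i\cup H_{<j}$. We have $i<s(F')$, because $z_{s(F')}$ is either a gap of $F'$ or its last item.

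We first note that
$$r(F'_{\le j})\ge t+1. \tag{10}$$
This is clear if $F'_{\le j}=[j]$. Otherwise $S(F')_{\le j}$ has $t+1$ items and is a proper subset of a circuit.

On the other hand, Lemma 3 gives $r(F_{<j}+j)\le t$. Hence $i\ge s$, and $v=z_i$ is a gap of $F$ before $j$.

We claim that $W=Y+v+j$ is feasible. If not, $|W\cap F''|>r(F'')$ for some strong $F''$. Since $Y+v$ is feasible, $j\in F''$. By (9), $r(F'')\ge|F''\cap U|-1\ge t$. As $|W|=t+1$, we get $W\subseteq F''$ and $r(F'')=t$. But $v\in F''$ and (9) imply $F'_{\le j}\subseteq F''$, which contradicts (10).

The set $W\cup F'_{>j}$ is infeasible, since it consists of $|F'|-i>r(F')$ items of $F'$. Let $R'$ be the shortest initial segment of $(j,n]$ such that $W\cup R'$ is infeasible. Then $R'\neq\emptyset$ and $W\cup R'$ is a circuit. Also, $X+v$ and $X+j$ are infeasible by Lemma 3.

*Case 1: $X\cup R'$ is infeasible.* Let $R_0$ be the longest final segment of $R'$ with $X\cup R_0$ feasible. Then $R_0\ne R'$, and $\{s,v,j\}\cup(R'\setminus R_0)$ realizes (5) over $Y\cup R_0$, with $s$ as item 0.

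*Case 2: $X\cup R'$ is feasible.* For every $l>j$ outside $S$, the set $S_{<l}+l$ is infeasible, either by Lemma 3 or because it contains $S$. Hence $R'\subseteq S_{>j}$, and $W\cup S_{>j}$ is infeasible. Let $R_0$ be the longest final segment of $S_{>j}$ with $W\cup R_0$ feasible, so that $R_0\neq S_{>j}$. The sets $S-s+v$ and $S-s+j$ are feasible. Therefore $\{s,v,j\}\cup(S_{>j}\setminus R_0)$ realizes (7) over $Y\cup R_0$, with $s,v,j$ as items $0,1,2$.

Both cases are impossible. □

The next proof is the integer decomposition argument for totally unimodular systems [17], in a case where the decomposition is explicit.

**Lemma 5.** *Condition (4) holds. Moreover, for each integer $k\ge1$, the polytope $Q_k$ is described by $0\le x\le1$ and $x(F)\le kr(F)$ for strong $F$.*

**Proof.** By Lemma 4, each strong set has the form $Z_i\cup H_{<j}\cup\{j\}$ with $j\in U$. Take a directed path whose arcs are the items of $Z$ in decreasing order, followed by those of $H$ in increasing order. For each $j\in L$, add a pendant arc $j$ leaving the head of the last arc of $H_{<j}$; this set contains item 1.

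Every strong set is a directed path in this tree. The stated system therefore has a transposed network matrix, which is totally unimodular [14]. So it defines an integral polytope.

Let $x^T$ be a point of this polytope. Label the nodes of the tree by integers that rise by one along the arcs of $T$ and stay constant along the other arcs. Colour each arc of $T$ by the label of its head modulo $k$. On a strong set $F$ the colours appear cyclically, so each appears at most $r(F)$ times. By Lemma 2, every colour class is feasible, and $f(T)\le k$. Conversely, $f(T)\le k$ implies $x^T\in Q_k$. □

### 4.3. Comparing $k$ and $k+1$ bins

**Lemma 6.** *Let $\pi>0$ and let $k\ge1$ be an integer. There is a nonzero $c\in\{0,\pm1\}^E$ such that $cx$ is constant on $\Phi_k$ and constant on $\Phi_{k+1}$.*

**Proof.** We identify the vertices of these faces with sets.

*Step 1: dual solutions.* We use the systems of Lemma 5 at the levels $\ell=k$ and $\ell=k+1$. At level $k+1$ we omit the sets (8) with $|R|\ge2$. They are redundant: a strong set without gaps gives $x([z_s])\le(k+1)r([z_s])$, and $|R|\le(k+1)(|R|-1)$.

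At each level fix optimal dual multipliers $\lambda_F\ge0$. Call $F$ *active* if $\lambda_F>0$, and put $\lambda(i)=\sum_{F\ni i}\lambda_F$. By complementary slackness, each $x\in\Phi_\ell$ satisfies the active constraints with equality, and
$$x_i>0\ \Rightarrow\ \pi_i\ge\lambda(i),\qquad x_i<1\ \Rightarrow\ \pi_i\le\lambda(i). \tag{11}$$
In particular, $x_i=1$ on $\Phi_\ell$ if $i$ lies in no active set.

*Step 2: a saturated initial segment.* If no set is active at level $\ell$, put $e_\ell=0$. Otherwise, let $s$ be the largest value of $s(F)$ over the active sets, and let $e_\ell$ be the largest index with $r([e_\ell])=r([z_s])$. We claim that, on $\Phi_\ell$,
$$x([e_\ell])=\ell\,r([e_\ell]),\qquad x_z=1\ \text{ for all }z\in Z\text{ with }z>e_\ell. \tag{12}$$
This is clear if $e_\ell=0$. Otherwise, Lemma 4(i) shows that no active set contains an item of $Z$ after $z_s$. This gives the second part.

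The first part is immediate if $[z_s]$ is active. If it is not, then $z_s$ lies in no active set, so $x_{z_s}=1$. An active set (8) with $s(F)=s$ gives
$$x([z_s-1])\ge\ell\,r([z_s])+\ell(|R|-1)-|R|\ge\ell\,r([z_s])-1.$$
Thus $x([e_\ell])\ge\ell\, r([e_\ell])$, and equality follows.

*Step 3: the direct cases.* Write $e=e_{k+1}$, $e'=e_k$, $t=r([e])$ and $t'=r([e'])$. If $e=0$, then $\Phi_{k+1}$ is a single point. We take for $c$ the normal of any constraint that holds with equality on $\Phi_k$.

Suppose that $e>0$ and $e'\le e$. On $\Phi_{k+1}$ we have $x((e',e])\ge(k+1)(t-t')$. Exactly $t-t'$ items of $(e',e]$ lie in $U$, so at least $k(t-t')$ lie in $Z$. By (12) at level $k$, we get $x([e])=kt$ on $\Phi_k$. We take $c=x^{[e]}$.

From now on $0<e<e'$, and "active" and $\lambda$ refer to level $k+1$. Let $w=e+1$, so that $w\in U$ and $w<e'$. Lemma 4(ii), applied to $[e']$, shows that $U\cap[w]\subseteq H$. Hence each active set has the form $[z]$ or $[z-1]+u$, where $z\in Z$, $z\le e$, and $u$ is the first item of $U$ after $z$. All these sets lie in $[w]$, so $x_i=1$ on $\Phi_{k+1}$ for $i>w$. If also $x_w=1$ on $\Phi_{k+1}$, we take $c=x^{[e']}$.

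*Step 4: the remaining case.* Let $T'$ be a vertex of $\Phi_{k+1}$ with $w\notin T'$. Some active set contains $w$. Choose the active set $[a]+w$ with $a$ smallest, and put $A=[a]$ and $V=(a,e]$. Then $\emptyset\neq V\subseteq Z$ and $r(A)=r(A+w)=t$. On $\Phi_{k+1}$,
$$x(A)+x_w=(k+1)t=x(A)+x(V). \tag{13}$$
So $T'$ avoids $V+w$, and $|T'\cap A|=(k+1)t$.

Every active set that meets $V+w$ is either $[e]$ or a set $[a']+w$ of rank $t$ with $a\le a'<e$. All of them contain $A$. Let $M$ be the sum of their multipliers. The set $[e]$ is active, because $e\notin T'$ and no other candidate contains $e$. Since $[e]$ misses $w$ and $A+w$ misses $V$, applying (11) to $T'$ gives
$$\pi_u\ge M\quad(u\in T'\cap A),\qquad \pi_i\le\lambda(i)<M\quad(i\in V+w). \tag{14}$$

We will show that every vertex of $\Phi_k$ avoids $V+w$. By (13), $x_w-x(V)$ then vanishes on both faces, which proves the lemma.

*Step 5: augmentation.* We claim that if $Y\subseteq A$, $f(Y)\le k$ and $|Y|<kt$, then $f(Y+g)\le k$ for the last item $g$ of $(T'\cap A)\setminus Y$.

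If not, Lemma 5 gives a strong set $F\ni g$ with $|Y\cap F|=k\rho$, where $\rho=r(F)<t$. Let $u$ be the $(\rho+1)$-th item of $U$. Then $F\subseteq[u]$. Indeed, suppose that $\max F>u$. Then $F$ contains the first $\rho+1$ items of $U$, since they lie in $H$. If $\max F\in U$, we get $r(F)\ge|F\cap U|-1>\rho$. If $\max F\in Z$, then $[u]\subseteq F$, and again $r(F)>\rho$.

Now $|T'\cap[u]|\le(k+1)\rho+1$. So $T'\cap A$ has at least $(k+1)(t-\rho)-1\ge k(t-\rho)$ items after $u$. They lie outside $F$, and they belong to $Y$ by the choice of $g$. Hence $|Y|\ge kt$, a contradiction.

*Step 6: exchange.* Suppose that a vertex $T$ of $\Phi_k$ contains $d\ge1$ items of $V+w$. Let $m=|T\cap[w]|$, so that $m\le kt+1$. Remove these $d$ items from $T$. Then use Step 5 to add items of $T'\cap A$ until the set has $\min(m,kt)$ items in $A$. Call the result $T^*$. By construction, $f(T^*\cap[e])\le k$.

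We check that $T^*$ satisfies the constraint of each strong set $F$ at level $k$.

- If $w\notin F$, then $F\subseteq[e]$ because $w\in H$, and the constraint holds.
- If $[w]\subseteq F$, then $|T^*\cap F|\le|T\cap F|$.
- Otherwise $F$ has the form (8) with $w\in R$. Then $|T^*\cap F|\le kr([z_s])+|R|-1\le kr(F)$.

Thus $x^{T^*}\in Q_k$. If $m\le kt$, we have added $d$ items, and (14) gives $\pi(T^*)>\pi(T)$. This is impossible.

So $m=kt+1$ and $w\in T$, and we have added $d-1$ items. Let $v$ be the last item of $T\cap[e]$. No active set $[a']+w$ contains $v$, since it has rank $t$ and would contain $kt+1$ items of $T$. Hence $v\in V$, and no active set contains both $v$ and $w$. It follows that
$$\pi_v+\pi_w\le\lambda(v)+\lambda(w)\le M .$$
With (14), this gives $\pi(T^*)\ge\pi(T)$, so $T^*$ is a vertex of $\Phi_k$. But $T^*$ has one item fewer than $T$ in $[e']$, which contradicts (12). □

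### 4.4. Proof of Theorem 2

*(a) implies (b).* Let $\pi x\le1$ define a facet of the one-bin polytope other than a nonnegativity facet. Summing over the bins of a packing shows that $\pi x\le y$ is valid for $P_f$. It is tight at the origin and at $n$ linearly independent points $(x^T,1)$. So it defines a facet of $P_f$. By (a), $\pi$ is a multiple of an incidence vector, and $\pi x\le1$ is a multiple of a rank inequality.

*(b) implies (c).* By Lemma 5, condition (4) holds, so the inequalities (3) are valid. Both the order and (b) are inherited by restrictions. Given a nontrivial facet, restrict $f$ to its support and apply Lemmas 1, 5 and 6.

*(c) implies (a).* In (3), the coefficient of $y$ is a positive integer, because $k<f(S)$. The constant term is an integer, and it is nonnegative by validity at the origin. □

## 5. Application to the Bin Packing function

Let the items have sizes $0<D^i\le C$, where $C$ is the bin capacity. By Theorem 2, the trivial and Min Set inequalities describe $P_{BP}$ exactly when nonnegativity and rank inequalities describe the knapsack polytope of $\sum_iD^ix_i\le C$. We now use Theorem 1 to treat a class in which other facets may be needed.

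### 5.1. Two items per bin

Suppose that no three items fit together in a bin. We also allow arbitrary pairs of items to be in conflict. Let $G$ be the graph of pairs that may share a bin. The packing function is $f(S)=|S|-\nu(G[S])$, where $\nu$ is the matching number.

**Proposition 2.** *For every graph $G$, this function has the descent property. Hence Theorem 1 gives all the nontrivial facets of $P_f$.*

**Proof.** We use the standard alternating path argument. Here $h(S)$ is the number of nodes left exposed by a maximum matching of $G[S]$. Let $h(T)<h(S)$, and take maximum matchings $M$ of $G[S]$ and $M'$ of $G[T]$. Each node of $S$ exposed by $M$ starts a maximal path of $M\triangle M'$, possibly of length zero. Let $i$ be its other end.

If the path has odd length, then $i\in T\setminus S$ by the maximality of $M$, and $h(S+i)<h(S)$. If it has even length, then $i\in S$ and $h(S-i)<h(S)$. So we are done, unless all these paths end in nodes of $T$ exposed by $M'$. These ends are distinct, which would give $h(T)\ge h(S)$. □

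For $0<\theta\le C/2$, let $A_\theta=\{i:\theta\le D^i\le C-\theta\}$ and $B_\theta=\{i:D^i>C-\theta\}$. This division of the items is familiar from lower bounds for bin packing [18,19].

**Corollary 2.** *Suppose that there are no conflicts and that no three items fit in one bin. Then $P_{BP}$ is described by the trivial inequalities, the Min Set I inequalities, and the at most $n$ inequalities*
$$x(A_\theta)+2x(B_\theta)\le2y,\qquad\theta\in\{D^i:D^i\le C/2\}. \tag{15}$$

**Proof.** An item of $B_\theta$ shares a bin with no other item of $A_\theta\cup B_\theta$. So (15) is valid.

Consider a facet (2) with $A\neq\emptyset$, and recall that (i)–(iv) hold for every $T\in\mathcal M$. Suppose that $a\in A$ is adjacent to $b\in B$. By (iii), some maximum matching of $G[T]$ misses $b$. So $a\notin T$ would give $h(T+a)<h(T)$, contrary to (i). Thus $a$ lies in every $T\in\mathcal M$, and $x_a=1$ on the facet. This is impossible.

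Hence no edge joins $A$ to $B$. It follows that $T=B$ belongs to $\mathcal M$, and that $G_T=G[A]$. By (iv), each item of $A$ has a neighbour in $A$.

Let $\theta$ be the smallest size in $A$. Then $\theta\le C/2$, $A\subseteq A_\theta$ and $B\subseteq B_\theta$. So $f(B)=|B|$, and (i) gives $p=0$. By (ii), every other item fits with an item of $B$, and therefore has size less than $\theta$. Thus $A=A_\theta$ and $B=B_\theta$. □

In particular, in this class every Min Set II facet has $q=2$ and $p=0$. These are the values to which the separation routine of [1] was restricted on experimental grounds.

### 5.2. Separation

**Corollary 3.** *Separation over $P_f$ can be done exactly in polynomial time for the functions of Proposition 2. The same holds for ordered packing functions that satisfy (b), given the order and a polynomial-time feasibility test.*

**Proof.** By the equivalence of optimization and separation [20], it suffices to optimize linear functions over $P_f$. In the first case, this amounts to choosing disjoint edges and single nodes of maximum total weight, which is a weighted matching problem.

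In the second case, Lemma 3 shows how to recover a strong set $F$ from $s=s(F)$ and $j=\max F$. Scan $s,\dots,j-1$, keep each item that fits with those already kept, and then add $[s]$ and $j$. Doing this for all pairs $s<j$ gives fewer than $n^2$ sets, among which are all the strong ones. By Lemma 5, optimization over $P_f$ reduces to $n$ linear programs of polynomial size. □

### 5.3. Examples

*Min Set inequalities suffice.* Take sizes $5,4,3,2,1$ and $C=8$. The feasible sets are the 0/1 solutions of
$$x_1+x_2\le1,\qquad x_1+x_2+x_3+x_4\le2,\qquad x_1+x_3+x_5\le2.$$
In the column order $4,2,1,3,5$ this is an interval matrix, so (b) holds. Hence (3) gives all the nontrivial facets, although the knapsack is neither matroidal nor graphic.

*Min Set inequalities do not suffice.* Take the instance of [1, Section 4.1], with sizes $12,9,8,7,3,2$ and $C=15$. The maximal feasible sets are $\{1,5\}$, $\{1,6\}$, $\{3,4\}$, and $\{i,5,6\}$ for $i=2,3,4$. Their incidence vectors are linearly independent. They give the facet
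$$3x_1+2x_2+2x_3+2x_4+x_5+x_6\le4y.$$

*Theorem 2 fails without the order.* Let the feasible sets be the stable sets of the cycle $1,2,\dots,9$. The one-bin polytope is described by nonnegativity, edge and odd cycle inequalities [14], so (b) holds. Consider
$$x(E)+x_1+x_4+x_7\le5y+1.$$
The maximum of the left-hand side is $6$, $11$ and $12$ for one, two and three bins, so the inequality is valid. The tight sets $E-i$, for $i\notin\{1,4,7\}$, force the coefficients of these six items to be equal. The tight sets $\{1,4,7\}$, $\{1,4,6,8\}$, $\{2,4,7,9\}$ and $\{1,3,5,7\}$ force the other three coefficients to be twice as large. So the inequality defines a facet, and (a) fails.

*Corollary 2 fails for three items per bin.* Take integers $N\ge1$ and $M>4N$, and let $C=3M$. For each integer $j$ with $|j|\le N$, take a set $E_j$ of three items of size $M+j$. No four items fit in a bin, and
$$\sum_j(2N+j)\,x(E_j)\le6Ny$$
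is valid. It is tight for the empty set, for triples whose indices sum to zero, and for pairs in $E_N$. A linear form in $x$ that vanishes on these triples has coefficient $\gamma j$ on $E_j$, for some $\gamma$. The pairs force $\gamma=0$. So the inequality defines a facet with $2N+1$ distinct item coefficients.

## 6. Concluding remarks

We have characterized all the facets of $P_f$ for functions with the descent property. For ordered packing functions, we have shown that one bin decides whether the Min Set inequalities give all the nontrivial facets. The complete descriptions obtained for bin packing come with exact polynomial-time separation.

These results do not describe $P_{BP}$ for arbitrary sizes. As Section 4.4 shows, such a description would contain one for every 0/1 knapsack polytope. A more accessible question is to find a natural class, containing both matroids and ordered families, for which the one-bin criterion remains true.
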